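# Optimal Root Anti-Concentration via Weighted Cube Slicing and Mean Width

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper sharpens and extends the root anti-concentration theorem of Wang, Miao, Hu, and Liu. For coefficients whose density relative to the uniform law on a cube is at most $A$, they compared the worst-case interval-hitting constant of a $C^1$ feature curve with $A$ times its projective Lipschitz constant, up to unspecified factors. We prove that the optimal factors are $1/\sqrt{6\pi}$ and $1/2$, and that continuity of the curve suffices. The proof rests on a new weighted version of the cube-slicing inequalities.

We then remove the restrictions to one parameter and to infinitesimal scales. For every symmetric coefficient body and every compact connected parameter set, the worst-case probability of a root has order $\min\{1,AW\}$, where $W$ is the mean width of the normalized feature set.

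For affine families we remove the remaining $\sqrt N$ loss. As a consequence, monic polynomials of degree $d\ge2$ with coefficients in $[-R,R]$ have hitting constant $\Theta(Ad\max\{1,R^{-1/d}\})$, where the previous bound was $O(A(d^{3/2}+d/R))$. An application removes an exponential factor from a regret bound for Gaussian-RBF graph learning.

## 1 Introduction

### 1.1 Problem setting and open questions

The performance of a parameterized algorithm typically jumps at the roots of equations determined by its input. Dispersion turns a bound on the chance that such a root falls in a small set into a regret bound for tuning the parameter online (Balcan, Dick, and Vitercik, 2018; Balcan, Dick, and Pegden, 2020). Balcan, Pegden, and Sharma (2026) asked when this chance is proportional to interval length for the families
$$
P_\alpha(x)=x^d+\sum_{j<d}\alpha_jx^j
\qquad\text{and}\qquad
\phi_\alpha(x)=\langle\alpha,F(x)\rangle .
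$$

The closest earlier work is Wang, Miao, Hu, and Liu (2026), cited below as WMHL. Suppose $\alpha$ has density at most $A$ relative to the uniform law on a symmetric convex body $K\subset\mathbb R^N$. For a nonvanishing $C^1$ curve $F$, their Theorem 2.2 expresses the worst-case hitting constant $C_{K,A}$ through integrals over central sections of $K$. For the cube $Q_R=[-R,R]^N$, their Corollary 2.3 gives
$$
c_{\rm cube}\,AL_{\rm P}\le C_{Q_R,A}\le C_{\rm cube}\,AL_{\rm P}, \tag{1}
$$
where $L_{\rm P}$ is the projective Lipschitz constant of $F$.

The constants in (1) come from general estimates for log-concave densities. The section formula is a first-order statement about one real parameter. The corresponding Lipschitz bound for affine families, which include $P_\alpha$, still carries a factor $\sqrt N$. This leaves three questions.

> *What are the optimal constants in (1)? What determines the hitting probability of a parameter set of arbitrary size and dimension? What is the true dependence on $d$ and $R$ for monic polynomials?*

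### 1.2 Answers to the three questions

For the first question, Theorem 2.3 proves
$$
\frac{AL_{\rm P}}{\sqrt{6\pi}}\le C_{Q_R,A}\le\frac{AL_{\rm P}}2
$$
for every continuous nonvanishing curve. The upper constant is attained in every dimension $N\ge2$. The lower constant is approached as $N\to\infty$.

For the second question, Theorem 3.1 shows that the worst-case probability of a root in a compact connected set $S$ satisfies
$$
\Pi_{K,A}(F;S)\asymp\min\{1,\,AW_K(F;S)\}.
$$
Here $W_K$ is the expected oscillation over $S$ of the variance-normalized random function. For the cube the comparison constants are $1/10$ and $5$. For general $K$ the lower constant depends only on the Cheeger constant of $K$, so it is universal by the recent solution of the Kannan–Lovász–Simonovits (KLS) conjecture. Corollary 3.2 deduces a $p$-parameter form of (1) with the optimal factor $\sqrt p$.

For the third question, Theorem 4.1 gives a dimension-free bound for affine families. Theorem 4.2 then proves
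$$
C_{d,R,A}\asymp Ad\max\{1,R^{-1/d}\}
$$
uniformly in $d\ge2$, $R>0$, and $A\ge1$. When $d\to\infty$ and $R\sqrt d\to\infty$, the leading constant is $1/(2\sqrt3\,\pi)$.

### 1.3 Graph-learning application

For a cost-sensitive Gaussian-RBF classifier, WMHL obtain expected regret $\widetilde O((An^2De^{BD}/\ell+1)\sqrt T)$. Section 5 combines Theorem 2.3 with a spanning-forest formula and obtains $\widetilde O((An^2D+1)\sqrt T)$ in the same model.

### 1.4 Related work

**Random roots.** For Gaussian coefficients, the density of real zeros is $1/\pi$ times projective speed (Edelman and Kostlan, 1995). Kaliada (2017) gives integral formulas for the root density of monic polynomials of fixed degree and bounded height. Zhang et al. (2026) also study the two open questions, the first of them through conditional coefficient densities. The section integral and the extremal capped densities used here are due to WMHL.

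**Sections of the cube.** Central hyperplane sections of the unit cube have volume between $1$ (Hadwiger, 1972; Hensley, 1979) and $\sqrt2$ (Ball, 1986). Our lower bound applies Hensley's variance method to a weighted marginal. It needs a new correlation inequality between $X^2$ and $|Y|$ for orthogonal linear forms. The analogous property for $X^2$ and $Y^2$ is studied by Alonso-Gutiérrez and Bastero (2013).

The integration by parts we use is the zero-bias identity of Goldstein and Reinert (1997). It appears as a flux identity in Tang and Tkocz (2026), who also prove the bound on the diagonal moments of a section used in Appendix A.3. The sign of the off-diagonal moments is a case of negative association (Joag-Dev and Proschan, 1983).

**Log-concave geometry.** Balcan and Long (2013) bound the disagreement of two halfspaces from below by their angle. Theorem 3.1 concerns a whole connected family of halfspaces. Its proof uses the dilation inequality of Lovász and Simonovits (1993) and Guédon (1999), together with isoperimetry.

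## 2 Setup and sign disagreement

Let $N\ge2$ and $A\ge1$, and let $K\subset\mathbb R^N$ be an origin-symmetric convex body with uniform law $\nu_K$. The class $\mathcal D_{K,A}$ consists of the probability laws $\mu\le A\nu_K$. A Lebesgue density cap $\kappa$ on $Q_R$ corresponds to $A=(2R)^N\kappa$. All vector norms are Euclidean, and $\angle$ is the angle in $[0,\pi]$.

Let $\Theta$ be a nondegenerate interval. Let $f_0:\Theta\to\mathbb R$ and $F:\Theta\to\mathbb R^N\setminus\{0\}$ be continuous, and put $\phi_a=f_0+\langle a,F\rangle$. Define
$$
C_{K,A}(f_0,F)=\sup_{\mu\in\mathcal D_{K,A}}\ \sup_I\ \frac{\mu\{a:\phi_a\text{ has a root in }I\}}{|I|},
$$
where $I$ ranges over nondegenerate compact subintervals of $\Theta$. We omit $f_0$ when it is zero. The projective Lipschitz constant is
$$
L_{\rm P}(F)=\sup_{x\ne y}\frac1{|x-y|}\arccos\frac{|\langle F(x),F(y)\rangle|}{\|F(x)\|\,\|F(y)\|}.
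$$
Both quantities may be infinite.

### 2.1 The disagreement formula

Put $\delta(x,y)=\nu_K\{a:\phi_a(x)\phi_a(y)<0\}$. The exact formulas of WMHL have the following derivative-free form.

**Proposition 2.1 (Disagreement formula).** *For continuous $f_0$ and continuous nonvanishing $F$,*
$$
C_{K,A}(f_0,F)=A\sup_{x\ne y}\frac{\delta(x,y)}{|x-y|}.
$$

**Proof sketch.** Coefficients that produce a root without a sign change lie on the boundaries of two convex sets, so they form a null set. Fine partitions detect all other hits. The capped densities of WMHL give the reverse inequality. See Appendix A.2.

### 2.2 Optimal constants for the cube

Let $U$ be uniform on $[-1,1]^N$. For orthonormal $u,v$, put
$$
\lambda(u,v)=2^{-N}\int_{Q_1\cap u^\perp}|\langle a,v\rangle|\,d\mathcal H^{N-1}(a).
$$
This is the incidence speed of WMHL for a curve at $u$ with velocity $v$.

**Theorem 2.2 (Weighted cube slicing).** *For all orthonormal $u,v\in\mathbb R^N$,*
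$$
\frac1{\sqrt{6\pi}}\le\frac12\,\mathbb E|\langle U,v\rangle|\le\lambda(u,v)\le\frac12 .
$$

On the cube of volume one, the middle inequality says that the integral of $|\langle a,v\rangle|$ over any central section containing the direction $v$ is at least its integral over the whole cube.

**Proof sketch.** After diagonal scaling, the covariance matrix of a central section is a graph Laplacian. Its norm is therefore at most twice its largest diagonal entry. Ball's theorem and unimodality then give the upper bound.

For the lower bound, weight the law of $X=\langle U,u\rangle$ by the positive part of $Y=\langle U,v\rangle$. The weighted law is centered and log-concave. The main step shows that the weighting does not increase the variance, which forces a large density at zero. See Appendices A.3–A.5.

**Theorem 2.3 (Optimal cube comparison).** *All unit vectors $u,w$ satisfy*
$$
\frac{\angle(u,w)}{\sqrt{6\pi}}\le\mathbb P\bigl(\langle U,u\rangle\langle U,w\rangle<0\bigr)\le\frac{\angle(u,w)}2 . \tag{2}
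$$
*Every continuous nonvanishing curve $F$ satisfies*
$$
\frac{AL_{\rm P}(F)}{\sqrt{6\pi}}\le C_{Q_R,A}(F)\le\frac{AL_{\rm P}(F)}2 . \tag{3}
$$
*For every $A$ and $R$, neither constant in (3) can be replaced by a better dimension-free constant.*

**Proof sketch.** Integrate Theorem 2.2 along a great circle and apply Proposition 2.1, as in Appendix A.6. The next example proves optimality.

**Example 2.4 (Extremal curves).** Let $F(x)=(\cos x,\sin x,0,\dots,0)$ on $[0,\pi/4]$. Then $L_{\rm P}=1$ and $\delta(x,y)=\frac14|\tan x-\tan y|$. Hence $C_{Q_R,A}=A/2$.

Next let $v=(1,\dots,1,0)/\sqrt{N-1}$ and $F(x)=e_N+xv$ on $[0,1/\sqrt{N-1}]$. Again $L_{\rm P}=1$. Since $|x\langle U,v\rangle|\le1$, integration over $U_N$ gives $\delta(x,y)=\frac12|x-y|\,\mathbb E|\langle U,v\rangle|$. By the central limit theorem, $C_{Q_R,A}\to A/\sqrt{6\pi}$ as $N\to\infty$.

## 3 Finite scales and several parameters

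Let $S$ be a compact connected space and let $F:S\to\mathbb R^N\setminus\{0\}$ be continuous. Put
$$
\Pi_{K,A}(F;S)=\sup_{\mu\in\mathcal D_{K,A}}\mu\{a:\exists x\in S,\ \langle a,F(x)\rangle=0\}.
$$
For $\xi\sim\nu_K$, define
$$
G(x)=\frac{F(x)}{(3\,\mathbb E\langle\xi,F(x)\rangle^2)^{1/2}},
\qquad
W_K(F;S)=\mathbb E\max_{x,y\in S}\langle\xi,G(x)-G(y)\rangle .
$$
Both $\Pi_{K,A}$ and $W_K$ are invariant under linear changes of coefficient coordinates. Choose coordinates in which $\mathbb E\xi\xi^\top=\mathrm{Id}/3$, as holds for $Q_1$. In these coordinates, let $\psi_K$ be the least constant such that
$$
\mathbb E|\varphi(\xi)-\mathbb E\varphi(\xi)|\le\psi_K\,\mathbb E\|\nabla\varphi(\xi)\| \tag{4}
$$
for all Lipschitz $\varphi$.

**Theorem 3.1 (Mean-width characterization).** *There is a universal $c>0$ such that, with $W=W_K(F;S)$,*
$$
\frac{c}{1+\psi_K}\min\{1,AW\}\le\Pi_{K,A}(F;S)\le\min\{1,160AW\}.
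$$
*For the cube,*
$$
\tfrac1{10}\min\{1,AW\}\le\Pi_{Q_R,A}(F;S)\le\min\{1,5AW\}.
$$

The KLS theorem, in its Cheeger form, states that $\psi_K$ is bounded by a universal constant; see the preprints of Bizeul, Klartag, and Lehec (2026) and of Balasubramanian and Kasiviswanathan (2026). It makes the first comparison dimension-free for every $K$. No proof in this paper uses it.

**Proof sketch.** A root requires the value at a base point to be at most the oscillation. The oscillation has a uniform tail bound on all sections near the center, which gives the upper estimate.

For the lower estimate, apply (4) to the difference of the absolute values of the maximum and the minimum. When there is no root, this function equals the oscillation up to sign and has small gradient. See Appendix B.

For an open convex set $\Theta\subseteq\mathbb R^p$, let $C^{(p)}(F)$ be the supremum of $\Pi_{Q_R,A}(F;S)/\operatorname{diam}S$ over closed balls $S\subset\Theta$. Define $L_{\rm P}$ using Euclidean distance on $\Theta$.

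**Corollary 3.2 (Ball-hitting constants).** *Every continuous nonvanishing $F$ satisfies*
$$
\frac{AL_{\rm P}(F)}{\sqrt{6\pi}}\le C^{(p)}(F)\le3.2\sqrt p\,AL_{\rm P}(F).
$$
*For $F(x)=(1,x)$ on $\mathbb R^p$, one has $L_{\rm P}=1$ and $C^{(p)}\ge A\sqrt p/4$.*

Thus projective Lipschitz regularity is necessary and sufficient for a finite hitting constant with any number of parameters.

## 4 Affine families and monic polynomials

Return to an interval $\Theta$. Put $g=F/\|F\|$ and $c=-f_0/\|F\|$, so that a root is a solution of $\langle a,g(x)\rangle=c(x)$. If $g$ and $c$ have Lipschitz constants $L_g$ and $L_c$, Corollary 4.3 of WMHL gives the upper bound $A\sqrt2(\sqrt NL_g+L_c/R)$.

**Theorem 4.1 (Dimension-free affine comparison).** *If $g$ and $c$ are Lipschitz, then*
$$
C_{Q_R,A}(f_0,F)\le A\left(\frac{\cosh1}2\,L_g+\frac{L_c}{\sqrt2R}\right). \tag{5}
$$
*If $g$ and $c$ are $C^1$, then every $x\in\Theta$ in the closure of $\{|c|<R/4\}$ satisfies*
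$$
C_{Q_R,A}(f_0,F)\ge A\max\left\{\frac9{128}\|g'(x)\|,\ \frac{|c'(x)|}{32R}\right\}. \tag{6}
$$

**Proof sketch.** Log-concavity of the weighted marginal bounds a noncentral section integral by $\cosh1$ times the central one. Sections within distance $R/4$ of the origin have enough mass for the reverse estimate. See Appendix C.1.

Let $C_{d,R,A}$ be the hitting constant of $P_\alpha$ on $\mathbb R$ over $\mathcal D_{Q_R,A}$. This is the case $N=d$, $f_0=x^d$, and $F=(1,x,\dots,x^{d-1})$. The previous upper bounds are
$$
\frac A{2R}\left(d+\frac{Rd(d-1)}2\right)
\qquad\text{and}\qquad
A\sqrt2\left(\sqrt d\,(d-1)+\frac{2d-1}R\right),
$$
due to Balcan, Dick, and Pegden (2020) and to WMHL, respectively.

**Theorem 4.2 (The monic hitting constant).** *For all $d\ge2$, $R>0$, and $A\ge1$,*
$$
\frac1{300}\le\frac{C_{d,R,A}}{Ad\max\{1,R^{-1/d}\}}\le\frac75 .
$$
*If $d\to\infty$ and $R\sqrt d\to\infty$, then*
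$$
\frac{C_{d,R,A}}{Ad}\longrightarrow\frac1{2\sqrt3\,\pi}.
$$

**Proof sketch.** Rotation of the hyperplane contributes at most order $d$. Translation contributes at most order $dR^{-1/d}$, because the section becomes small as it leaves the center. Evaluating (6) at one suitable point matches the larger term. A central limit argument near $x=1$ gives the limit. See Appendices C.2 and C.3.

## 5 Graph-learning application

We use the model of WMHL, Section 5.1. In each round, an oblivious environment fixes a complete graph on at most $n$ vertices. At least $\ell\ge1$ vertices carry observed binary labels, and each edge has a dissimilarity $d_e\in[0,D]$, where $D\ge1$. The parameter $\gamma\in[0,B]$ gives edge weights $e^{-\gamma d_e}$. Let $s_v(\gamma)$ be the harmonic extension of the labels to an unlabeled vertex $v$.

Costs $(C^{\rm FN},C^{\rm FP})\in[0,R]^2$ are drawn independently across rounds with density at most $\kappa$, and $A=4R^2\kappa$. The classifier predicts one at $v$ when $C^{\rm FN}s_v\ge C^{\rm FP}(1-s_v)$. Its utility is one minus the average misclassification cost in units of $R$. Feedback is full-information.

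**Theorem 5.1 (Regret without exponential conditioning).** *Each transition equation has a root in an interval $I\subseteq[0,B]$ with probability at most $AnD|I|/4$. Exponential weights on a grid of spacing $T^{-1/2}$ satisfies*
$$
\mathbb E\operatorname{Reg}_T\le\tfrac12An^2D\sqrt T+O\Bigl(\sqrt{T\bigl(n\log n+\log T+\log(B+2)\bigr)}\Bigr).
$$

The hitting constant obtained by WMHL is $A(n-1)De^{BD}/\ell$. It can be smaller when $e^{BD}$ is small compared with $\ell$, and one may use the minimum of the two.

**Proof sketch.** The odds $s_v/(1-s_v)$ are a ratio of two positive sums over spanning forests. Their logarithmic derivative has absolute value at most $nD$, whatever the value of $\gamma$. Theorem 2.3 turns this into the hitting bound. See Appendix D.

## 6 Conclusion

For cube-supported coefficients, the hitting constant lies between $1/\sqrt{6\pi}\approx0.230$ and $1/2$ times $AL_{\rm P}$, and both ends are optimal. For parameter sets of any size and dimension, mean width takes the place of projective speed. For monic polynomials with fixed $R$ and $A$, the hitting constant grows linearly in the degree.

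The best lower constant in (3) for a fixed $N$ is not determined here. The numerical constants in the inequalities of Sections 3 and 4 are not claimed to be optimal.

---

# Appendix

## A Proof of the optimal cube comparison

### A.1 Notation and cited inequalities

For orthonormal $u,v$, put $X=\langle U,u\rangle$ and $Y=\langle U,v\rangle$. These variables are uncorrelated and have variance $1/3$. Let $q$ be the version of their joint density that is continuous on the interior of its support and zero elsewhere. Set
$$
f(t)=\int_{\mathbb R}q(t,y)\,dy,\qquad h(t)=\int_0^\infty y\,q(t,y)\,dy .
$$
By Prékopa's theorem, $q$, $f$, and $h$ are log-concave. Since $q$ is even,
$$
\int|y|\,q(t,y)\,dy=h(t)+h(-t),\qquad\lambda(u,v)=2h(0). \tag{7}
$$

We use three published facts.

**(F1)** Central sections of the unit cube of codimension one and two have volume at most $\sqrt2$ and $2$, respectively (Ball, 1986, 1989). Even log-concave functions are largest at the origin, so $f\le1/\sqrt2$ and $q\le1/2$.

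**(F2)** A log-concave density $\varrho$ on $\mathbb R$ with mean zero and variance $s^2$ satisfies $\frac1{12}\le s^2\varrho(0)^2\le\frac12$ (Fradelizi, 1999) and $\sup\varrho\le e\,\varrho(0)$ (Fradelizi, 1997).

**(F3)** The function $\mathbb E|\langle U,v\rangle|$ is Schur-convex in $(v_1^2,\dots,v_N^2)$ (Latała and Oleszkiewicz, 1995). Appending zero coordinates and applying the central limit theorem gives $\mathbb E|Y|\ge\sqrt{2/(3\pi)}$.

### A.2 The disagreement formula

*Proof of Proposition 2.1.* Write $L=\sup\delta(x,y)/|x-y|$. For each fixed $x$, the set $\{a:\phi_a(x)=0\}$ is null. Hence $\delta$ satisfies the triangle inequality, and it is continuous by dominated convergence.

Fix $I$, and let $K_\pm=\{a\in\mathbb R^N:\pm\phi_a\ge0\text{ on }I\}$. These sets are closed and convex. If $a\in K_\pm$ and $\phi_a(x)=0$ for some $x\in I$, then $a\mp\varepsilon F(x)\notin K_\pm$ for every $\varepsilon>0$. Such an $a$ lies in the null set $\partial K_\pm$.

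Thus, for almost every $a$ with a root in $I$, the function $\phi_a$ takes both signs on $I$ and vanishes at no dyadic point of $I$. It then has opposite signs at two consecutive points of every sufficiently fine dyadic partition. By Fatou's lemma and a union bound, the root event has $\nu_K$-measure at most $L|I|$. This proves $C_{K,A}\le AL$.

Conversely, fix $x<y$ and divide $[x,y]$ into equal pieces so short that $\delta<1/A$ at the endpoints of each piece. By the triangle inequality, some piece $[x',y']$ satisfies
$$
\frac{\delta(x',y')}{y'-x'}\ge\frac{\delta(x,y)}{y-x}.
$$
Put $\delta'=\delta(x',y')$. Following WMHL, take relative density $A$ on $\{\phi_a(x')\phi_a(y')<0\}$ and $(1-A\delta')/(1-\delta')$ elsewhere. This law belongs to $\mathcal D_{K,A}$ and has a root in $[x',y']$ with probability at least $A\delta'$. ∎

### A.3 The covariance of a central section

**Lemma A.1.** *If $Z$ is uniform on $Q_1\cap u^\perp$, then $\Sigma=\mathbb EZZ^\top$ has operator norm at most $2/3$.*

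*Proof.* Coordinates with $u_i=0$ are uniform and independent of all others, so they contribute a block $\mathrm{Id}/3$. Delete them and reflect the remaining coordinates so that every $u_i>0$. If one coordinate remains, its covariance is zero.

Otherwise, each $Z_i$ has an even log-concave density on $[-1,1]$. This density is nonincreasing on $[0,1]$, so $\Sigma_{ii}\le1/3$. If two coordinates remain, the trace bound finishes the proof.

Suppose at least three remain. For $i\ne j$, the density of $(Z_i,Z_j)$ at $(s,t)\in[-1,1]^2$ is proportional to $k(u_is+u_jt)$, where $k$ is the density of $\sum_{l\ne i,j}u_lU_l$. Therefore $\Sigma_{ij}$ is a positive multiple of
$$
\int_0^1\!\!\int_0^1st\,\bigl[k(u_is+u_jt)-k(u_is-u_jt)\bigr]\,ds\,dt .
$$
This is nonpositive because $k$ is even and nonincreasing on $[0,\infty)$.

Since $\Sigma u=0$, it follows that $\sum_{j\ne i}|\Sigma_{ij}|u_j=\Sigma_{ii}u_i$. Using $2|z_iz_j|\le z_i^2u_j/u_i+z_j^2u_i/u_j$, we obtain
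$$
z^\top\Sigma z\le\sum_iz_i^2\Bigl(\Sigma_{ii}+\sum_{j\ne i}|\Sigma_{ij}|\frac{u_j}{u_i}\Bigr)=2\sum_i\Sigma_{ii}z_i^2\le\frac23\|z\|^2 .\qquad∎
$$

### A.4 A correlation inequality for orthogonal forms

For $b\in(0,\infty)^N$ with $N\ge3$, let $\Phi(b)$ be the density of $\langle U,b\rangle$ at zero. Let $T_j^rb$ be the vector obtained by multiplying $b_j$ by $r$.

**Lemma A.2.** *For $0<r\le1$, each difference $\Phi(T_j^rb)-\Phi(b)$ is nonnegative, and*
$$
\sum_j\bigl(\Phi(T_j^rb)-\Phi(b)\bigr)\le(r^{-1}-1)\,\Phi(b).
$$

*Proof.* Let $k_j$ be the density of $\sum_{l\ne j}b_lU_l$. It is even and nonincreasing on $[0,\infty)$. As a convolution of at least two uniform densities, it is jointly continuous in its argument and in $b$. We have
$$
\Phi(b)=\frac1{b_j}\int_0^{b_j}k_j(t)\,dt .
$$
Hence $\Phi$ is $C^1$ and $-b_j\partial_j\Phi=\Phi(b)-k_j(b_j)\ge0$. This proves the first claim.

Since $\Phi$ is homogeneous of degree $-1$, Euler's identity gives $\sum_j(\Phi(b)-k_j(b_j))=\Phi(b)$. Moreover,
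$$
r\,\Phi(T_j^rb)=\Phi(b)-\frac1{b_j}\int_{rb_j}^{b_j}k_j\le\Phi(b)-(1-r)k_j(b_j).
$$
This rearranges to $\Phi(T_j^rb)-\Phi(b)\le(r^{-1}-1)(\Phi(b)-k_j(b_j))$. Summing over $j$ proves the second claim. ∎

**Lemma A.3.** *For orthonormal $u,v$, one has $\mathbb E[X^2|Y|]\le\frac13\mathbb E|Y|$.*

*Proof.* Both sides are continuous in $(u,v)$. After appending zero coordinates, applying a small rotation, and reflecting coordinates, we may assume that $N\ge4$ and every $v_i>0$.

Let $\rho,\rho'$ be independent of each other and of $U$, with density $3r^2$ on $[0,1]$. Then $\mathbb E\rho^{-1}=3/2$, and $\rho U_1$ has density $\frac34(1-s^2)$ on $[-1,1]$. Put
$$
\Phi_i=\mathbb E\,\Phi(T_i^\rho v),\qquad\Phi_{ij}=\Phi_{ji}=\mathbb E\,\Phi(T_j^{\rho'}T_i^\rho v)\quad(i\ne j).
$$
These numbers are finite by Lemma A.2. Applying that lemma with $b=T_i^\rho v$ and $r=\rho'$ gives
$$
\Phi_{ij}\ge\max\{\Phi_i,\Phi_j\},\qquad\sum_{j\ne i}(\Phi_{ij}-\Phi_i)\le\tfrac12\Phi_i . \tag{8}
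$$

For $\varphi\in C^1$, integration by parts gives
$$
\mathbb E[U_1\varphi(U_1)]=\tfrac13\mathbb E\varphi'(\rho U_1).
$$
For convex $\varphi\in C^2$, two integrations by parts and the bound $(1-s^2)^2\le1-s^2$ give
$$
\mathbb E\bigl[(U_1^2-\tfrac13)\varphi(U_1)\bigr]=\frac1{24}\int_{-1}^1(1-s^2)^2\varphi''(s)\,ds\le\frac1{18}\mathbb E\varphi''(\rho U_1).
$$

Let $V$ be the sum $Y$ with one or two terms removed. Its density is even and continuous, and the second derivative of $s\mapsto\mathbb E|s+V|$ is twice that density. Apply the first formula in coordinates $i$ and $j$, and the second in coordinate $i$. This yields
$$
\mathbb E[U_iU_j|Y|]=\tfrac29v_iv_j\Phi_{ij},\qquad
\mathbb E\bigl[(U_i^2-\tfrac13)|Y|\bigr]\le\tfrac19v_i^2\Phi_i .
$$
Set $w_i=u_iv_i$, so that $\sum_iw_i=0$. Expanding $X^2$ gives
$$
\tfrac92\,\mathbb E\bigl[(X^2-\tfrac13)|Y|\bigr]\le\tfrac12\sum_iw_i^2\Phi_i+\sum_{i\ne j}w_iw_j\Phi_{ij}. \tag{9}
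$$

Write $\Phi_{ij}=\max\{\Phi_i,\Phi_j\}+n_{ij}$. By (8), the $n_{ij}$ are symmetric and nonnegative, and $\sum_{j\ne i}n_{ij}\le\Phi_i/2$. Hence
$$
\sum_{i\ne j}w_iw_jn_{ij}\le\sum_iw_i^2\sum_{j\ne i}n_{ij}\le\tfrac12\sum_iw_i^2\Phi_i .
$$
The right side of (9) is therefore at most $\sum_{i,j}w_iw_j\max\{\Phi_i,\Phi_j\}$, with diagonal terms included. Because $\sum_iw_i=0$, this sum equals
$$
-\sum_{i,j}w_iw_j\min\{\Phi_i,\Phi_j\}=-\int_0^\infty\Bigl(\sum_{i:\,\Phi_i>t}w_i\Bigr)^2dt\le0 .\qquad∎
$$

### A.5 Weighted cube slicing

*Proof of Theorem 2.2.* With $Z$ as in Lemma A.1, we have $\lambda(u,v)=f(0)\,\mathbb E|\langle Z,v\rangle|$. The law of $\langle Z,v\rangle$ is even and log-concave. It is therefore a mixture of uniform laws on intervals $[-r,r]$ with random $r$. Consequently,
$$
\mathbb E|\langle Z,v\rangle|=\tfrac12\mathbb Er\le\tfrac12(\mathbb Er^2)^{1/2}=\tfrac{\sqrt3}2(v^\top\Sigma v)^{1/2}\le\tfrac1{\sqrt2}.
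$$
Fact (F1) now gives $\lambda(u,v)\le1/2$.

For the lower bound, $\int h=\mathbb EY_+=\frac12\mathbb E|Y|$. Thus $\varrho=2h/\mathbb E|Y|$ is a log-concave probability density. Central symmetry, orthogonality, and Lemma A.3 give
$$
\int t\varrho(t)\,dt=\frac{\mathbb E[X(Y+|Y|)]}{\mathbb E|Y|}=0,
\qquad
\int t^2\varrho(t)\,dt=\frac{\mathbb E[X^2|Y|]}{\mathbb E|Y|}\le\frac13 .
$$
By (F2), $\varrho(0)\ge1/2$. Equation (7) gives $\lambda(u,v)=\varrho(0)\,\mathbb E|Y|\ge\frac12\mathbb E|Y|$. The remaining inequality is (F3). ∎

### A.6 From sections to hitting constants

*Proof of Theorem 2.3.* Let $\theta=\angle(u,w)$. Choose a unit vector $v\perp u$ such that $u_s=u\cos s+v\sin s$ satisfies $u_\theta=w$. Within the plane spanned by $u$ and $v$, the disagreement region is, up to a null set, the union of the lines $\mathbb Ru_s'$ for $0<s<\theta$. Polar coordinates give
$$
\mathbb P\bigl(\langle U,u\rangle\langle U,w\rangle<0\bigr)=\int_0^\theta\lambda(u_s,u_s')\,ds .
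$$
Theorem 2.2 proves (2).

By continuity, any compact parameter interval can be divided into pieces whose endpoint vectors make an angle of at most $\pi/2$. On each piece, angle equals projective distance. The triangle inequality therefore shows that
$$
L_{\rm P}(F)=\sup_{x\ne y}\frac{\angle(F(x),F(y))}{|x-y|}. \tag{10}
$$
Combining (2), (10), and Proposition 2.1 proves (3). Example 2.4 proves optimality. ∎

## B Proof of the mean-width characterization

This appendix proves Theorem 3.1 in B.1–B.3 and Corollary 3.2 in B.4.

Normalize $\mathbb E\xi\xi^\top=\mathrm{Id}/3$, so that $G=F/\|F\|$. Put
$$
m_+(a)=\max_S\langle a,G\rangle,\qquad m_-(a)=\min_S\langle a,G\rangle,\qquad\omega=m_+-m_- .
$$
Then $\omega$ is a seminorm and $W=\mathbb E\omega(\xi)$. Since $S$ is connected, the root event is $E=\{m_-\le0\le m_+\}$. Let $H=\nu_K(E)$. Putting as much mass on $E$ as the cap allows gives
$$
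\Pi_{K,A}(F;S)=\min\{1,AH\}. \tag{11}
$$
If $W=0$, then $G$ is constant and $H=0$. Assume $W>0$. Fix $u\in G(S)$ and put $X=\langle\xi,u\rangle$.

### B.1 The upper bound for a general body

We use the following inequality (Lovász and Simonovits, 1993; Guédon, 1999). If $\mu$ is a log-concave probability measure, $C$ is a symmetric convex set, and $s\ge1$, then
$$
1-\mu(sC)\le(1-\mu(C))^{(s+1)/2}. \tag{12}
$$
The measure $\mu$ need not be symmetric.

Let $f$ be the density of $X$. By evenness and (F2), $f\le\sqrt{3/2}$. The function
$$
k(t)=f(t)\,\mathbb P(\omega(\xi)\le4W\mid X=t)
$$
is a normalized section function of the symmetric convex set $K\cap\{\omega\le4W\}$. It is therefore even and nonincreasing on $[0,\infty)$.

The inequalities of Markov and Chebyshev give $\int_{-1}^1k\ge1-\frac14-\frac13=\frac5{12}$. Hence
$$
k(1/20)\ge\frac{20}{19}\left(\frac5{24}-\frac{\sqrt{3/2}}{20}\right)>\frac{\sqrt{3/2}}8 .
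$$
It follows that $\mathbb P(\omega\le4W\mid X=t)\ge1/8$ for $|t|\le1/20$.

On $E$ we have $|X|\le\omega$. Apply (12) to each section with $|t|\le1/20$ and substitute $|t|=4Ws$. This gives
$$
\begin{aligned}
H&\le\mathbb P(\omega>1/20)+\int_{|t|\le1/20}f(t)\,\mathbb P(\omega\ge|t|\mid X=t)\,dt\\
&\le20W+8W\sqrt{3/2}\left(1+\int_1^\infty(7/8)^{(s+1)/2}ds\right)\le160W .
\end{aligned}
$$

### B.2 The upper bound for the cube

Here $\xi=U$. The function $M(a)=\max_S\langle a,u-G\rangle$ is nonnegative and sublinear. By symmetry, $\mathbb EM(U)=W/2$ and
$$
H=2\,\mathbb P(0<X\le M(U)).
$$
For an index set $J$, let $U_J$ be $U$ with the coordinates outside $J$ set to zero. Jensen's inequality gives $\mathbb EM(U_J)\le W/2$.

Suppose first that every $u_i^2\le2/3$. Choose $J$ with $\sum_{i\in J}u_i^2\in[1/3,2/3]$. To do so, take a single index with $u_i^2\ge1/3$ if one exists; otherwise add indices until the sum reaches $1/3$.

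By (F1), the conditional density of $X$ given either $U_J$ or $U_{J^c}$ is at most $\sqrt{3/2}$. Also $M(U)\le2\max\{M(U_J),M(U_{J^c})\}$. A union bound gives
$$
H\le2\sqrt{3/2}\,\bigl(2\mathbb EM(U_J)+2\mathbb EM(U_{J^c})\bigr)\le4\sqrt{3/2}\,W<5W .
$$

Suppose instead that, say, $u_1^2>2/3$. Put $J=\{2,\dots,N\}$. Pointwise,
$$
M(U_1e_1)\le M(e_1)+M(-e_1)=4\,\mathbb EM(U_1e_1)\le2W .
$$
Thus $M(U)\le2W+M(U_J)$. Conditioning on $U_J$ gives $H\le(2W+W/2)/|u_1|<5W$.

### B.3 The lower bounds

Let $\Delta$ be the Euclidean diameter of $G(S)$. Under an isotropic log-concave law, two homogeneous halfspaces at angle $\theta$ disagree with probability at least $c_0\theta$, where $c_0>0$ is universal (Balcan and Long, 2013). Disagreement at two points of $S$ forces a root. Therefore $\Delta\le H/c_0$.

Consider $\varphi=|m_+|-|m_-|$. It is $2$-Lipschitz. It is odd because $m_+(-a)=-m_-(a)$, so its mean is zero. On the open set $E^c$, it locally equals $\omega$ or $-\omega$, and $\omega$ is $\Delta$-Lipschitz. Inequality (4) gives
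$$
\mathbb E[\omega\mathbf 1_{E^c}]\le\mathbb E|\varphi|\le\psi_K(\Delta+2H).
$$
Applying (4) to $\omega$ gives
$$
\mathbb E[\omega\mathbf 1_E]\le WH+\mathbb E(\omega-W)_+\le WH+\tfrac12\psi_K\Delta .
$$
Add these bounds and put $b=\psi_K\bigl(2+\frac3{2c_0}\bigr)$. Then $W\le(W+b)H$, so
$$
H\ge\frac{\min\{1,W\}}{1+b}.
$$
Together with (11) and $A\ge1$, this gives $\Pi_{K,A}\ge\min\{1,AW\}/(1+b)$.

For the cube, (2) allows $c_0=1/\sqrt{6\pi}$. The standard Gaussian law satisfies (4) with constant $\sqrt{\pi/2}$ (Pisier, 1986). The coordinatewise map $z\mapsto\operatorname{erf}(z/\sqrt2)$ sends that law to the law of $U$ and is $\sqrt{2/\pi}$-Lipschitz. Hence $\psi_{Q_1}\le1$ and $b\le2+\frac32\sqrt{6\pi}<9$. This completes the proof of Theorem 3.1. ∎

### B.4 Balls in several parameters

*Proof of Corollary 3.2.* Identity (10) holds along segments, so $G$ is $L_{\rm P}$-Lipschitz. A standard Gaussian vector can be written as $\zeta=(\chi_iU_i)_i$, where the $\chi_i$ are independent chi variables with three degrees of freedom and mean $\sqrt{8/\pi}$. For a ball $S$, Jensen's inequality gives the first bound below. The Sudakov–Fernique comparison with the linear Gaussian process on $S$ gives the second:
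$$
W\le\sqrt{\pi/8}\;\mathbb E\omega(\zeta)\le\sqrt{\pi p/8}\;L_{\rm P}\operatorname{diam}S .
$$
Since $5\sqrt{\pi/8}<3.2$, Theorem 3.1 proves the upper bound.

For the lower bound, subdivide any segment in $\Theta$ into short equal pieces. One piece has angle-to-length ratio at least that of the whole segment. If the pieces are short enough, the ball with that piece as a diameter lies in $\Theta$, and the endpoint angle is below $1/A$. Apply (2) and (11) to this ball, and then (10).

For $F(x)=(1,x)$, write $U=(U_0,U')$ and take the ball of radius $r\le1/(A\sqrt p)$ centered at zero. Then
$$
H=\mathbb P(|U_0|\le r\|U'\|)=r\,\mathbb E\|U'\|\ge r\sqrt p/2,
$$
and $AH\le1$. Equation (11) gives $C^{(p)}\ge A\sqrt p/4$. The derivative of $F/\|F\|$ has norm at most one, with equality at zero, so $L_{\rm P}=1$. ∎

## C Proofs for affine families and monic polynomials

### C.1 The affine comparison

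*Proof of Theorem 4.1.* By Appendix A.5, $h$ is proportional to a centered log-concave density. Fact (F2) shows that the two ratios $h(\pm t)/h(0)$ are at most $e$. By log-concavity, their product is at most one. Their sum is therefore at most $e+e^{-1}$. With (7) and Theorem 2.2, this gives
$$
\int|y|\,q(t,y)\,dy\le\frac{\cosh1}2\qquad\text{for every }t. \tag{13}
$$

Rotate the hyperplane $\{\langle a,u_s\rangle=t\}$ along a great circle through an angle $\theta$. The plane points that change side lie in the image of $(s,y)\mapsto tu_s+yu_s'$, whose Jacobian is $|y|$. By (13), their probability is at most $\theta\cosh(1)/2$. By (F1), translating the hyperplane by $\varepsilon$ sweeps probability at most $\varepsilon/\sqrt2$. Hence
$$
\delta(x,y)\le\frac{\cosh1}2\,\angle(g(x),g(y))+\frac{|c(x)-c(y)|}{\sqrt2R}.
$$
The angle is at most the length of the arc traced by $g$, which is at most $L_g|x-y|$. Proposition 2.1 proves (5).

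For $C^1$ data, put $t=c/R$ and $\beta=\|g'\|$. Form $q$, $f$, and $h$ from $u=g$ and $v=g'/\beta$, choosing any unit $v\perp u$ when $\beta=0$. In this notation, Theorem 4.1 of WMHL states that
$$
C_{Q_R,A}(f_0,F)=A\operatorname*{ess\,sup}_x\lambda^{\rm aff}(x),
\qquad
\lambda^{\rm aff}=\int|\beta y-t'|\,q(t,y)\,dy . \tag{14}
$$

Suppose $|t|\le1/4$. A log-concave law has nondecreasing hazard rate. Also $1/2\le f(0)\le1/\sqrt2$ by (F1) and (F2). Thus
$$
f(t)\ge2f(0)\,\mathbb P(X>|t|)\ge f(0)\bigl(1-\tfrac12f(0)\bigr)\ge\tfrac38 .
$$
A nonnegative function bounded by $1/2$ and of mass $f(t)$ has first absolute moment at least $f(t)^2/2$ about any point. Applying this to $q(t,\cdot)$ gives $\lambda^{\rm aff}\ge9\beta/128$. The triangle inequality and (13) then give
$$
\tfrac38|t'|\le\lambda^{\rm aff}+\frac{\cosh1}2\,\beta\le\Bigl(1+\frac{64\cosh1}9\Bigr)\lambda^{\rm aff}\le12\lambda^{\rm aff}.
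$$
Both bounds hold throughout the relatively open set $\{|t|<1/4\}$. Equation (14) and the continuity of $g'$ and $c'$ prove (6) on its closure. ∎

### C.2 The order of the monic constant

*Proof of the two-sided bound in Theorem 4.2.* By symmetry it suffices to consider $x>0$. Let $J$ be a random index in $\{0,\dots,d-1\}$ with $\mathbb P(J=j)=g_j(x)^2$, where $g_j=x^j/\|F\|$. Differentiation gives
$$
g_j'=\frac{g_j\,(j-\mathbb EJ)}x,\qquad\beta=\frac{\sqrt{\operatorname{Var}J}}x . \tag{15}
$$
In particular, $\beta(1)=\sqrt{(d^2-1)/12}\ge d/4$. For every $x$ we also have $\beta\le\|F'\|/\|F\|\le d-1$.

Put $\sigma=\sum_{k=1}^dx^{-2k}$ and $\tau=|t|=R^{-1}\sigma^{-1/2}$. The function $\tau$ increases strictly from zero, and
$$
\frac{x\tau'}\tau=\frac1\sigma\sum_{k=1}^dkx^{-2k}\le d,\qquad\tau\le\frac{x^d}R . \tag{16}
$$
For $x\le1$ the weights $x^{-2k}$ are nondecreasing in $k$, so
$$
\frac{x\tau'}\tau\ge\frac d2,\qquad\tau\ge\frac{x^d}{R\sqrt d}. \tag{17}
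$$

*Upper bound.* Unimodality and (F1) give $\tau f(\tau)\le\min\{1/2,\tau/\sqrt2\}$. By (16),
$$
\tau'f(\tau)\le\frac dx\min\left\{\frac12,\frac{x^d}{\sqrt2R}\right\}\le\frac d2\left(\frac{\sqrt2}R\right)^{1/d}\le\frac35\,dR^{-1/d}.
$$
Since $\cosh(1)/2<4/5$, equations (13) and (14) give $\lambda^{\rm aff}\le\frac45d+\frac35dR^{-1/d}$.

*Lower bound.* Note that $(\sqrt d/4)^{1/d}\le e^{1/(32e)}<1.02$.

If $\tau(1)=1/(R\sqrt d)\le1/4$, then $R^{-1/d}<1.02$. Applying (6) at $x=1$ gives $C_{d,R,A}\ge9Ad/512$, which suffices.

Otherwise, choose $x_*<1$ with $\tau(x_*)=1/4$. By (17), $x_*\le1.02\min\{1,R^{1/d}\}$ and $\tau'(x_*)\ge d/(8x_*)$. Applying (6) at $x_*$ gives
$$
C_{d,R,A}\ge\frac{Ad}{256\,x_*}\ge\frac{Ad}{300}\max\{1,R^{-1/d}\}.\qquad∎
$$

### C.3 The leading constant

*Proof of the limit in Theorem 4.2.* The sum $\sum_kkx^{-2k}$ is at most $d\sigma$. Expanding the square shows that it is also at most $x^2\sigma^2$. Taking the geometric mean of these bounds in (16) gives $\tau'\le\sqrt d/R=o(d)$. By (7), (14), and (F1),
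$$
\lambda^{\rm aff}=\beta\,\bigl(h(t)+h(-t)\bigr)+o(d)
$$
uniformly in $x$.

Consider any sequence $x=e^{s_d/d}$. After passing to a subsequence, either $|s_d|\to\infty$ or $s_d\to s\in\mathbb R$.

Suppose $|s_d|\to\infty$. Summing the geometric series in (15) gives Kac's expression
$$
\beta^2=\frac1{(1-x^2)^2}-\frac{d^2x^{2d-2}}{(1-x^{2d})^2}.
$$
Since $d|1-x^2|\to\infty$, we have $\beta=o(d)$. By (13), $\lambda^{\rm aff}=o(d)$.

Suppose $s_d\to s$. Then $J/d$ converges to the law on $[0,1]$ with density proportional to $e^{2sz}$. Hence
$$
\frac{\beta^2}{d^2}\to\frac1{4s^2}-\frac1{4\sinh^2s}=\frac12\sum_{k\ge1}\frac{k^2\pi^2-s^2}{(k^2\pi^2+s^2)^2}\le\frac1{12}.
$$
At $s=0$ the limit equals $1/12$.

By (15), every coordinate of $g$ and of $g'/\beta$ is $O(d^{-1/2})$. In particular, $\tau=xg_{d-1}/R\to0$. Lindeberg's theorem gives $(X,Y)\Rightarrow\mathcal N(0,\mathrm{Id}/3)$. By uniform integrability, $\int h\to1/\sqrt{6\pi}$, and the law with density $h/\int h$ converges weakly to $\mathcal N(0,1/3)$.

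If log-concave laws converge weakly to a law with a continuous density, their densities converge uniformly (Cule and Samworth, 2010). Therefore
$$
h(t)+h(-t)\to\frac2{\sqrt{6\pi}}\sqrt{\frac3{2\pi}}=\frac1\pi .
$$
Thus every subsequential limit of $\lambda^{\rm aff}/d$ is at most $1/(\pi\sqrt{12})$, and every sequence with $s_d\to0$ attains this value. Equation (14) completes the proof. ∎

## D Proof of the graph-learning application

*Proof of Theorem 5.1.* Fix a round and an unlabeled vertex $v$. If all observed labels agree, then $s_v$ is constant and the transition equation almost surely has no root.

Otherwise, consider the spanning forests in which each tree contains exactly one labeled vertex. Each such forest has fewer than $n$ edges. For $b\in\{0,1\}$, let $Z_b(\gamma)$ be the sum of $\exp(-\gamma\sum_ed_e)$ over those forests in which the tree of $v$ has label $b$. The all-minors matrix-tree theorem gives
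$$
s_v=\frac{Z_1}{Z_0+Z_1};
$$
see Chaiken (1982), and Fita Sanmartín, Damrich, and Hamprecht (2019) for its use in label propagation.

Each $-Z_b'/Z_b$ is an average of numbers in $[0,nD]$. Hence $\eta=\log(Z_1/Z_0)$ satisfies $|\eta'|\le nD$. The curve $(s_v,1-s_v)$ is proportional to $(e^\eta,1)$, so its projective speed is
$$
\frac{|\eta'|e^\eta}{1+e^{2\eta}}\le\frac{nD}2 .
$$
The law of $(C^{\rm FN},-C^{\rm FP})$ belongs to $\mathcal D_{Q_R,A}$. Theorem 2.3 therefore bounds the hitting constant by $C=AnD/4$.

By Theorem 5.1 of WMHL, each utility is piecewise constant with at most $K_n=2n\,n!\,n^n$ discontinuities. These lie among the roots of at most $n$ transition equations. For independent $[0,1]$-valued utilities with these properties and hitting constant $C$, their Corollary 4.4 bounds the expected regret of the grid forecaster by
$$
2nC\sqrt T+O\bigl(\sqrt{T\log(TK_n)}\bigr)+\sqrt{2T\log(B\sqrt T+2)} .
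$$
Substituting $C=AnD/4$ and $\log K_n=O(n\log n)$ proves the theorem. ∎
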